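# TWO-SIDED PROBABILITY INEQUALITIES FOR EMPIRICAL PROCESSES AND A CRITERION FOR STRONG LAWS

Claude

*Autonomous unpublished manuscript*

For independent, possibly non-iid, observations and any countable class of functions, we determine the tail of the supremum of the empirical process at every level, up to numerical factors in the threshold and in the probability. No entropy, boundedness or moment condition is imposed. The tail is the sum of two terms. One is the largest tail of a single function. The other is the reciprocal of the budget needed to select a sample with large Rademacher average from a typical array of copies of the data. When the first term is at most 1/2, it enters the upper bound with factor 1 in the probability and $1+\varepsilon$ in the threshold. The price is a factor of order $\log(1/\varepsilon)$ in the threshold of the second term, and this order is best possible. We deduce two-sided moment bounds for centered sums and, given the weak law and regular norming constants, necessary and sufficient conditions for strong laws.

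*AMS subject classifications.* Primary 60E15, 60F10; secondary 60B12, 60F15.

*Key words and phrases.* Empirical process, weak and strong tails, Rademacher average, relative entropy, law of the iterated logarithm.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random elements of a measurable space, and let $\mathscr F$ be a countable class of real measurable functions on it. Fix arbitrary real numbers $c_i(f)$ and put

$$S(f):=\sum_{i=1}^n (f(X_i)-c_i(f)),\qquad Z:=\sup_{\mathscr F}|S(f)|,\qquad \pi(t):=\sup_{\mathscr F}\mathbb P[|S(f)|>t].$$

We call $S$ *centered* if $c_i(f)=Ef(X_i)$; then $\nu_n:=n^{-1/2}S$ is the empirical process. The setting also covers norms of sums of independent vectors in any separable Banach space.

Alexander (1984) measured the quality of a bound for $Z$ against the inequality

$$\mathbb P[Z>t]\ge \pi(t). \tag{1.1}$$

He showed that, for bounded classes satisfying entropy or Vapnik–Červonenkis (VC) conditions, the classical exponents for the right side hold for the left side up to a factor $1-\varepsilon$, once $t$ is large enough. We take up the question behind his: for a given class, given laws and a given $t$, how far apart are the two sides of (1.1)?

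For Gaussian processes, Borell's (1975) inequality reverses (1.1) after a shift of $t$ by an amount of order $EZ$. For Rademacher series, Dilworth and Montgomery-Smith (1993) described the tail of $Z$, up to constants, by $EZ$ and the one-dimensional tails. Oleszkiewicz (2014) sharpened the constant on the one-dimensional term, and Augeri (2019) obtained the exact Chernoff exponents with an error of order $EZ$. Latała and Strzelecka (2018) compared weak and strong moments for series whose scalar coefficients have regularly growing moments, and showed that such a restriction is needed.

For general bounded classes the basic tool is Talagrand's (1996) inequality, with the constants of Bousquet (2002) and Klein and Rio (2005); Marchina (2019) improved its rate function in the iid case. These are upper bounds, and for a given class they need not have the right order. Two-sided estimates without assumptions are due to Latała (1997) for moments of real sums. Hitczenko and Montgomery-Smith (2001) treated tails, but for vectors their estimate is expressed through high moments of the norm of a truncated sum, which remain to be found.

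We show that one further term suffices in general, and that it is defined by an event of probability one half. Take infinitely many copies of each observation, arranged in a row. Alexander's proof uses such an array and draws one entry from each row at random. We instead let an adversary choose entry $\tau(i)$ of row $i$, subject to $\prod_i\tau(i)\le N$. Let $N(t)$ be the least budget with which the adversary can usually make the Rademacher average of the (symmetrized) sample exceed $t$. Then

$$\mathbb P[Z>t]\approx \pi(t)+\frac1{N(t)} \tag{1.2}$$

in the sense of (2.3) below. Moreover, the first term carries asymptotically exact constants.

## 2. Statement of results

The letter $K$ denotes a positive numerical constant, not always the same, and $Lx:=\log\max(x,e)$. For $v\in\mathbb R^{\mathscr F}$ put $\|v\|:=\sup_{\mathscr F}|v(f)|$. The *Rademacher average* of a finite family $v=(v_i)$ is

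$$\rho(v):=E_\theta\Big\|\sum_i\theta_iv_i\Big\|,$$

where the $\theta_i$ are independent fair signs.

Let $(X_i')$ be an independent copy of $(X_i)$, let $U_i(f):=f(X_i)-f(X_i')$, and write $\rho$ for the random variable $\rho(U_1,\dots,U_n)$. Take independent vectors $U_{ij}$, $i\le n$, $j\ge0$, with $U_{ij}$ distributed as $U_i$, and set

$$\rho_\tau:=\rho(U_{1\tau(1)},\dots,U_{n\tau(n)}),\qquad \rho_N^*:=\max\Big\{\rho_\tau:\ \tau(i)\ge1\text{ for all }i,\ \prod_i\tau(i)\le N\Big\},$$

$$N(s):=\min\{N\in\{1,2,\dots\}:\ \mathbb P[\rho_N^*>s]>1/2\}.$$

Here $\min\emptyset=\infty$ and $1/\infty=0$. Column $0$ is used only in the proofs.

**THEOREM 2.1.** *Let $t\ge0$, $s>0$ and $0<\varepsilon\le1$. If $\pi(t)\le1/2$, then*

$$\mathbb P[Z>(1+\varepsilon)t+KL(1/\varepsilon)s]\le\max\{\pi(t),\,K/N(s)\}. \tag{2.1}$$

*Conversely, for every $s>0$,*

$$\mathbb P[Z>s/32]\ge \frac1{128N(s)}. \tag{2.2}$$

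With (1.1), this gives for all $t>0$

$$K^{-1}\mathbb P[Z>Kt]\le \pi(t)+\frac1{N(t)}\le K\,\mathbb P[Z>t/K]. \tag{2.3}$$

Like $EZ$ in Talagrand's inequality, $N(t)$ must still be estimated in a given problem. But this only requires the typical size of a maximum, and no small probability.

Theorem 2.1 is the combination of the next two results.

**THEOREM 2.2.** *Let $t\ge0$, $r>0$ and $0<u\le1/2$. If $\pi(t)\le u$ and $\mathbb P[\rho>r]\le u/100$, then*

$$\mathbb P\big[Z>t+Kr\min\{L(t/r),\,LL(1/u)\}\big]\le u. \tag{2.4}$$

*Also, $\mathbb P[\rho>4t]\le16\,\mathbb P[Z>t]$ for all $t\ge0$.*

**THEOREM 2.3.** *For every $s>0$,*

$$\tfrac14\,\mathbb P[\rho>Ks]\le \frac1{N(s)}\le 8\,\mathbb P[\rho>s/8].$$

In Hilbert space, for example, $\rho^2\le\sum\|U_i\|^2$. There (2.4) bounds the tail of a vector sum by two scalar tails, without any integrability assumption.

The Gaussian case suggests that a shift $Kr$ should be enough in (2.4). It is not.

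**THEOREM 2.4.** *For every sufficiently large integer $J$ there are independent observations, a finite class with $S$ centered, and positive numbers $t,r,u$ such that $\rho\le r$ a.s., $\pi(t)\le u\le1/2$, both $L(t/r)$ and $LL(1/u)$ lie between $J/K$ and $KJ$, and*

$$\mathbb P[Z>t+Jr/K]>u.$$

In this example $N(r)=\infty$. Taking $\varepsilon=r/t$ shows that $L(1/\varepsilon)$ in (2.1) cannot be replaced by $o(L(1/\varepsilon))$.

The logarithm does disappear if the Rademacher average is maximized over all samples, repetitions included. Let

$$\bar R_n:=\sup_{x_1,\dots,x_n}E_\theta\sup_{\mathscr F}\Big|\sum_{i=1}^n\theta_if(x_i)\Big|.$$

**THEOREM 2.5.** *If $\pi(t)\le1/2$, then $\mathbb P[Z>t+K\bar R_n]\le\pi(t)$. In particular, for a countable VC graph class of functions $0\le f\le1$ whose graph region class has index at most $v$,*

$$\mathbb P\big[\sup_{\mathscr F}|\nu_n(f)|>M+Kv^{1/2}\big]\le\sup_{\mathscr F}\mathbb P[|\nu_n(f)|>M]$$

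*whenever the right side is at most $1/2$.*

The right side here is the true probability, for any laws and any $n$. For a fixed VC class of sets of maximal variance and large $M$, the polynomial factor of Talagrand (1994) may cost less than this shift.

For bounded classes, the mean gives a simple version of Theorem 2.2.

**COROLLARY 2.6.** *Suppose $0\le f\le1$ for all $f\in\mathscr F$, $S$ is centered and $EZ>0$. If $\pi(t)\le e^{-x}\le1/2$ and $0<\varepsilon\le1$, then*

$$\mathbb P\Big[Z>(1+\varepsilon)t+KL(1/\varepsilon)\Big(EZ+\frac{x}{L(x/EZ)}\Big)\Big]\le e^{-x}.$$

For fixed $\varepsilon$ the last term of the threshold is $o(t)$ when $x=O(t)$ and $t/EZ\to\infty$. In that range any bound for single functions passes to the supremum, as in Alexander's theorems, with no entropy condition.

For counts, the idea of selection takes a more explicit form. Let $\mathscr C$ be a countable class of measurable sets, let $\xi_{ij}$ be independent copies of the $X_i$, and put

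$$H:=\sup_{\mathscr C}\sum_i1_C(X_i),\qquad H_m:=\sup_{\mathscr C}\operatorname{card}\{i:\ \xi_{ij}\in C\text{ for some }1\le j\le m\}.$$

**THEOREM 2.7.** *For an integer $k\ge1$ let $m(k):=\min\{m\ge1:\mathbb P[H_m\ge k]>1/2\}$. Then*

$$\mathbb P[H\ge Kk]\le m(k)^{-k}\le2\,\mathbb P[H\ge k].$$

Thus the tail at one sample size is governed by typical behavior at larger sample sizes. The Poisson-type exponent $k\log(k/EH)$ corresponds to the crude estimate $EH_m\le mEH$. If instead $H_m$ grows like $\log m$, the exponent has order $k^2$. Theorem 2.7 is related in spirit to the work of Park and Pham (2024) on positive selector processes, which we do not use.

Next comes a vector counterpart of Latała's (1997) theorem. Let $R(N)$ be the smallest median of $\rho_N^*$.

**COROLLARY 2.8.** *There is a numerical constant $A$ such that, if $S$ is centered and $p\ge1$, then $(EZ^p)^{1/p}$ is within a factor $K$ of*

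$$\sup_{\mathscr F}(E|S(f)|^p)^{1/p}+(E\max_i\|U_i\|^p)^{1/p}+R(\lceil A^p\rceil).$$

Finally, consider an infinite independent sequence. Write $Z_n$ for the supremum formed from the first $n$ observations, and $\pi_k$, $N_k$ for the functions $\pi$, $N$ of the block $2^k<i\le2^{k+1}$.

**COROLLARY 2.9.** *Let $a_n>0$ be nondecreasing, with $1<\inf a_{2n}/a_n\le\sup a_{2n}/a_n<\infty$. Suppose each $Z_n$ is a.s. finite and $Z_n/a_n\to0$ in probability. Put*

$$\gamma:=\inf\Big\{\lambda>0:\ \sum_k\Big(\pi_k(\lambda a_{2^k})+\frac1{N_k(\lambda a_{2^k})}\Big)<\infty\Big\}.$$

*Then $C^{-1}\gamma\le\limsup_n Z_n/a_n\le C\gamma$ a.s., where $C$ depends only on the two bounds for $a_{2n}/a_n$.*

Under these hypotheses, the strong law ($a_n=n$) is equivalent to $\gamma=0$, and the bounded law of the iterated logarithm ($a_n=(nLLn)^{1/2}$) to $\gamma<\infty$. For the real strong law a criterion was found by Nagaev (1972). For vector results with additional conditions on the summands, see Ledoux and Talagrand (1991, Chapters 7 and 8).

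## 3. Proofs

There are two main steps. The first simulates a rare event inside a typical array, at a cost bounded by its relative entropy. It uses the Poisson functional representation of Li and El Gamal (2018), applied one coordinate at a time as in Marton's (1986) coupling. Related ideas are the perturbation bound of Hazan and Jaakkola (2012) and Talagrand's (1989) control of a sample by several points.

The second step halves the sample repeatedly. Once one half is seen, the sum over the other half must lie in a known ball. A ball is convex, so Csiszár's (1984) argument applies to it, and no union bound over $\mathscr F$ is needed.

We use the following standard facts. The Rademacher average of a family increases when vectors are added, is subadditive under unions, and equals the norm on a single vector. By Latała and Oleszkiewicz (1994),

$$E_\theta\Big\|\sum\theta_iv_i\Big\|^2\le2\rho(v)^2. \tag{3.1}$$

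For independent symmetric $Y_i$, Hoffmann-Jørgensen's inequality (Ledoux and Talagrand, 1991, Proposition 6.8) states that

$$E\Big\|\sum Y_i\Big\|^p\le2\cdot3^p\big(E\max_i\|Y_i\|^p+t_0^p\big)\quad\text{if}\quad\mathbb P\Big[\Big\|\sum Y_i\Big\|>t_0\Big]\le\frac{3^{-p}}8. \tag{3.2}$$

The relative entropy $D(Q|P)$ is convex in $Q$, dominates $\int((dQ/dP)^{1/2}-1)^2\,dP$, and satisfies

$$E_Qg\le D(Q|P)+\log E_Pe^g \tag{3.3}$$

for bounded $g$. If $P$ is a product, $D(Q|P)$ is at least the sum of the relative entropies of the marginals, with equality when $Q$ is a product too.

**LEMMA 3.1.** *There is a numerical constant $K_0$ with the following property. Let $P=\bigotimes_{i\le n}P_i$ and $P(A)>0$. Let $\xi_{ij}$, $i\le n$, $j\ge0$, be independent, with $\xi_{ij}$ of law $P_i$. On an extension of the probability space there are random indices $\tau(i)\ge0$ such that $(\xi_{i\tau(i)})_{i\le n}\in A$ a.s. and*

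$$E\sum_i\log(\tau(i)\vee1)\le K_0\log(1/P(A)).$$

PROOF. First consider one row $(\xi_j)_{j\ge0}$, of common law $\mu$, and a probability law $Q=g\mu$. Let $\Gamma_0<\Gamma_1<\cdots$ be the arrival times of an independent Poisson process of rate one, and let $\tau$ minimize $\Gamma_j/g(\xi_j)$.

The points $(\xi_j,\Gamma_j/g(\xi_j))$ with $g(\xi_j)>0$ form a Poisson process of intensity $Q\times\text{Lebesgue}$. So $\xi_\tau$ has law $Q$, and the minimum $\eta$ is a standard exponential variable independent of $\xi_\tau$. Given $\xi_\tau=x$ and $\eta$, the other points $(\xi_j,\Gamma_j)$ form a Poisson process of intensity $\mu\times\text{Lebesgue}$ on $\{(y,z):z>\eta g(y)\}$. The index $\tau$ counts those with $z<\eta g(x)$. It is therefore Poisson with mean $\eta d(x)$, where

$$d(x):=\int(g(x)-g(y))_+\,\mu(dy).$$

Given only $\xi_\tau=x$, the index has mean $d(x)$ and vanishes with probability $1/(1+d(x))$. Since $\log(\tau\vee1)$ is at most both $(\tau-1)_+$ and $\log(1+\tau)$,

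$$E[\log(\tau\vee1)\mid\xi_\tau=x]\le\min\{d(x)^2,\ \log(1+d(x))\}.$$

Put $\varphi(y):=y\log y-y+1$ and $\delta:=\int(1-g)_+\,d\mu$. Then $d\le g$ and $d\le(g-1)_++\delta$. Where $g\le3$ we have $gd^2\le K\varphi(g)+2g\delta^2$. Where $g>3$ we have $g\log(1+d)\le K\varphi(g)$. Also $\int\varphi(g)\,d\mu=D(Q|\mu)$, and $2\delta^2\le D(Q|\mu)$ by Pinsker's inequality. Hence

$$E\log(\tau\vee1)\le K_0D(Q|\mu).$$

Now treat the rows in turn. In row $i$, take for $Q$ the conditional law of the $i$th coordinate under $P(\cdot\mid A)$, given the values already selected. The selected vector has law $P(\cdot\mid A)$. By the chain rule, the expected relative entropies sum to $\log(1/P(A))$. □

We also need a remark on splitting a budget. Suppose $M>1$ and finitely many numbers $\tau(i)\ge1$ have product at most $M^a$. Then

(3.4) *the indices can be split into at most $2a+1$ groups, each of which is a singleton or has product at most $M$.*

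To see this, start from singletons and merge two groups whenever their joint product is at most $M$. At the end, at most one group has product $\le M^{1/2}$.

PROOF OF THEOREM 2.3. Let $N$ be an integer with $2\le N<N(s)$, so that $\mathbb P[\rho_N^*\le s]\ge1/2$. Since $\rho_N^*\ge\|U_{ij}\|$ for $1\le j\le N$,

$$\mathbb P[\max_i\|U_i\|>s]\le1-2^{-1/N}\le1/N.$$

Let $A$ be the event that $\rho>(10K_0+2)s$ and $\max_i\|U_i\|\le s$. Suppose $\mathbb P(A)>1/N$, and apply Lemma 3.1 to the array $(U_{ij})$.

By independence, with probability at least $1/4$ both $\rho_N^*$ and the Rademacher average of column $0$ are at most $s$. By Markov's inequality, $\prod(\tau(i)\vee1)\le N^{5K_0}$ with probability at least $4/5$. So there is an outcome for which all this holds and the selected vector lies in $A$.

For that outcome, the rows with $\tau(i)=0$ contribute at most $s$ to $\rho_\tau$. Split the other rows by (3.4), with $M=N$, into at most $10K_0+1$ groups. A singleton contributes at most $s$ by the definition of $A$. Any other group can be completed to an admissible selection by using index $1$ in the remaining rows, so it contributes at most $\rho_N^*\le s$. Thus $\rho_\tau\le(10K_0+2)s$, a contradiction.

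We have shown that $\mathbb P[\rho>(10K_0+2)s]\le2/N$. Take $N=N(s)-1$, or let $N\to\infty$ if $N(s)=\infty$. This gives the first inequality, which is trivial when $N(s)\le4$.

For the second, let $N=N(s)$ and $r=s/8$. The cases $N=1$ and $N=\infty$ are immediate. Otherwise suppose that $\mathbb P[\rho>r]<1/(8N)$. Let the $\sigma(i)$ be iid, independent of the array, with $\mathbb P[\sigma(i)=j]=1/(j(j+1))$ for $j\ge1$. Then $\rho_\sigma$ has the law of $\rho$. With probability at least $1-\frac18-\frac14$, the array has both of these properties:

(a) each of the columns $1,\dots,N$ has Rademacher average at most $r$;

(b) given the array, the probability that $\rho_\sigma>r$ is at most $1/(2N)$.

Fix such an array and a selection with $\prod\tau(i)\le N$. By (a), the rows with $\tau(i)=1$ contribute at most $r$ to $\rho_\tau$. Split the other rows by (3.4), with $M=N^{1/3}$, into at most seven groups. Singletons contribute at most $r$, again by (a). On any other group, $\sigma$ agrees with $\tau$ with probability at least $\prod\tau(i)^{-3}\ge1/N$, the product being over the group. By (b) and monotonicity, this group also contributes at most $r$.

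Hence $\mathbb P[\rho_N^*\le s]\ge5/8$, contrary to the definition of $N(s)$. □

In the next two lemmas $\mathscr F$ is finite, and $V_1,\dots,V_n$ are independent bounded vectors in $\mathbb R^{\mathscr F}$ with joint law $P=\bigotimes P_i$. Given a chain $\{1,\dots,n\}=T_0\supset T_1\supset\cdots$, put

$$B_j:=T_j\setminus T_{j+1},\qquad W_j:=\sum_{i\in B_j}V_i-\sum_{i\in T_{j+1}}V_i.$$

**LEMMA 3.2.** *Fix a chain, an integer $J\ge1$ and numbers $h,r_0,\dots,r_{J-1}\ge0$. Let $G$ be the event that $\|W_j\|\le r_j$ for all $j<J$. For each outcome in $G$, outside a set of probability at most $e^{-h}$, there is a product law $Q$ such that $D(Q|P)\le h$, $Q_i=P_i$ for $i\in T_J$, and*

$$\Big\|\sum_{i\notin T_J}(V_i-E_QV_i)\Big\|\le2\sum_{j<J}r_j.$$

PROOF. Let $G_j:=[\|W_j\|\le r_j]$ and $p_j:=\mathbb P[G_j\mid V_i,\ i\in T_{j+1}]$. Almost surely $p_j>0$ on $G_j$. Hold the variables in $T_{j+1}$ at their observed values and condition the block $B_j$ on $G_j$. Let $Q_i$, $i\in B_j$, be the marginals of this conditional law. Then

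$$\sum_{i\in B_j}D(Q_i|P_i)\le\log(1/p_j).$$

By convexity, $\sum_{B_j}E_QV_i$ lies in the closed ball of radius $r_j$ about $\sum_{T_{j+1}}V_i$. On $G_j$ the observed sum $\sum_{B_j}V_i$ lies in the same ball. Setting $Q_i=P_i$ on $T_J$, we get all the required properties provided $\prod p_j\ge e^{-h}$.

Integrating out $B_0$, then $B_1$, and so on, gives $E\prod_{j<J}(1_{G_j}/p_j)\le1$, with $0/0=0$. By Markov's inequality, $\mathbb P[G,\ \prod p_j<e^{-h}]\le e^{-h}$. □

The next lemma uses the actual one-dimensional tails to bound the means of such product laws.

**LEMMA 3.3.** *Let $S=a+\sum V_i$ with $a$ nonrandom. Let $b>0$, $0<u\le1/2$ and $x:=\log(100/u)$. Suppose*

$$\|V_i\|\le b\ \text{ for all } i,\qquad \mathbb P[\rho(V)>b]\le e^{-x},\qquad \sup_{\mathscr F}\mathbb P[|S(f)|>t]\le4u/3.$$

*If $1\le J\le x$ and $Q$ is a product law with $D(Q|P)\le x+J$, then*

$$\|E_QS-E_PS\|\le12bx^{1/2}\qquad\text{and}\qquad\|E_QS\|\le t+KJb. \tag{3.5}$$

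PROOF. Fix $f$ and let $Y:=\sum V_i(f)^2$. By (3.1), $\mathbb P[Y>2b^2]\le e^{-x}$. When the partial sums of $Y$ first exceed $2b^2$, they are at most $3b^2$. Stopping there and using induction gives $\mathbb P[Y>3jb^2]\le e^{-jx}$ for all integers $j\ge0$. Therefore

$$E\exp\big(xY/(6b^2)\big)\le\sum_{j\ge0}e^{(j+1)x/2-jx}\le e^x.$$

By (3.3), every product law $Q'$ with $D(Q'|P)\le2x$ satisfies

$$\operatorname{var}_{Q'}S(f)\le E_{Q'}Y\le18b^2. \tag{3.6}$$

Write $g=dQ_i/dP_i$ and factor $g-1=(g^{1/2}-1)(g^{1/2}+1)$. The Cauchy–Schwarz inequality gives

$$|E_QV_i(f)-E_PV_i(f)|^2\le2D(Q_i|P_i)\big(E_QV_i(f)^2+E_PV_i(f)^2\big).$$

A second application, with (3.6), proves the first part of (3.5).

By (3.6) and Chebyshev's inequality, $S(f)$ is within $10b$ of its mean with probability at least $3/4$. Since $\mathbb P[|S(f)|\le t]\ge1/3$, we get $|E_PS(f)|\le t+10b$. We claim that

$$|E_{Q'}S(f)|\le t+20b\qquad\text{if } D(Q'|P)\le x-6. \tag{3.7}$$

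Suppose instead that $E_{Q'}S(f)>t+20b$; the other sign is handled in the same way. Let $\Lambda(\lambda):=\log E_Pe^{\lambda S(f)}$, and let $P^\lambda$ be the product law with density $e^{\lambda S(f)-\Lambda(\lambda)}$. Its mean varies continuously and tends to the essential supremum of $S(f)$ as $\lambda\to\infty$. So some $\lambda\ge0$ gives mean $t+10b$. By (3.3),

$$D(P^\lambda|P)=\lambda(t+10b)-\Lambda(\lambda)\le\lambda(t+20b)-\Lambda(\lambda)\le D(Q'|P)\le x-6.$$

Hence (3.6) applies to $P^\lambda$, and $P^\lambda[t<S(f)<t+20b]\ge3/4$. Changing measure back,

$$\mathbb P[S(f)>t]\ge\tfrac34e^{\Lambda(\lambda)-\lambda(t+20b)}\ge\tfrac34e^{6-x}>4u/3.$$

This contradiction proves (3.7).

Finally let $\beta:=\min\{1,(J+6)/x\}$ and $Q':=\bigotimes((1-\beta)Q_i+\beta P_i)$. Either $Q'=P$, or $D(Q'|P)\le(1-\beta)(x+J)\le x-6$. In both cases $\|E_{Q'}S\|\le t+20b$. Moreover

$$\|E_QS-E_{Q'}S\|=\beta\|E_QS-E_PS\|\le12(J+6)bx^{-1/2}\le KJb.$$

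This proves the second part of (3.5). □

PROOF OF THEOREM 2.2. The hypotheses pass to subclasses, and the conclusions pass to increasing unions of classes. So we may assume that $\mathscr F$ is finite. Put $x:=\log(100/u)$.

We first reduce to bounded centered vectors. By Fubini's theorem there are points $y_i$ such that the vectors $V_i^0(f):=f(X_i)-f(y_i)$ satisfy $\mathbb P[\rho(V^0)>r]\le e^{-x}$. The event $\Omega_0:=[\max_i\|V_i^0\|\le r]$ contains $[\rho(V^0)\le r]$. We work conditionally on $\Omega_0$ until further notice. The vectors remain independent, we still have $\mathbb P[\rho(V^0)>r]\le e^{-x}$, and $\mathbb P[|S(f)|>t]\le4u/3$ for every $f$.

Now $\mathbb P[\|\sum\theta_iV_i^0\|>48r]\le e^{-x}+1/48\le1/24$, so (3.2) gives $E\rho(V^0)\le294r$. Set $V_i:=V_i^0-EV_i^0$ and $b:=300r$. By Jensen's inequality, $\rho(V)\le\rho(V^0)+E\rho(V^0)$. Thus the hypotheses of Lemma 3.3 hold, with $a=E_PS$.

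Let $J$ be the least positive integer with $2^J\ge\min\{t/b,x^{1/2}\}$. Then

$$J\le x\qquad\text{and}\qquad J\le K\min\{L(t/r),LL(1/u)\}.$$

Let $Q$ be any product law with $D(Q|P)\le x+J$. Applying (3.5) to $Q$ and to $P$, we find

$$\|E_QS\|\le t+KJb,\qquad\|E_QS-a\|\le\min\{12bx^{1/2},\,2t+KJb\}\le K2^Jb. \tag{3.8}$$

Fix a chain, and use Lemma 3.2 with $r_j=2b$ and $h=x+J$. Since $\sum_{T_{j+1}}V_i=\frac12(\sum_{T_j}V_i-W_j)$, on $G$ we have

$$\Big\|\sum_{i\in T_J}V_i\Big\|\le2^{-J}\|S-a\|+2b.$$

Also $E_QV_i=0$ for $i\in T_J$. So on $G$, outside the exceptional set, the law $Q$ of Lemma 3.2 satisfies

$$\|S-E_QS\|\le(4J+2)b+2^{-J}\|S-a\|\le KJb+\tfrac12\|S-E_QS\|,$$

by (3.8). Hence $Z\le z:=t+K_1Jb$ there, for a numerical constant $K_1$. We conclude that for every chain

$$\mathbb P[Z>z,\ G]\le e^{-x-J}. \tag{3.9}$$

Now choose the chain at random, independently of $V$, by keeping each element of $T_j$ in $T_{j+1}$ independently with probability $1/2$. Given $V$ and $T_0,\dots,T_j$, the vector $W_j$ is a Rademacher sum with expected norm at most $\rho(V)$. If $\rho(V)\le b$, then $J$ successive uses of Markov's inequality show that $G$ has probability at least $2^{-J}$ given $V$. Averaging (3.9) over chains gives

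$$\mathbb P[Z>z,\ \rho(V)\le b]\le2^Je^{-x-J}\le e^{-x}.$$

So $Z>z$ has probability at most $2e^{-x}$ given $\Omega_0$, and at most $3e^{-x}\le u$ without the conditioning. This is (2.4).

For the last assertion, (3.1) and the Paley–Zygmund inequality show that, given $U$ with $\rho>0$, the event $\|\sum\theta_iU_i\|>\rho/2$ has probability at least $1/8$. The sum $\sum\theta_iU_i$ is distributed as the difference of two independent copies of $S$. Thus

$$\mathbb P[\rho>4t]\le8\,\mathbb P\Big[\Big\|\sum\theta_iU_i\Big\|>2t\Big]\le16\,\mathbb P[Z>t].\qquad\square$$

PROOF OF THEOREM 2.1. By Theorem 2.3, $\mathbb P[\rho>r]\le4/N(s)$ for $r=Ks$. Let $u:=\max\{\pi(t),400/N(s)\}$. If $u>1/2$, then $800/N(s)>1$ and (2.1) is trivial. Otherwise Theorem 2.2 gives

$$\mathbb P[Z>t+KrL(t/r)]\le u,$$

the case $u=0$ following by a limit. For $y\ge0$ and $\beta>0$,

$$Ly\le L(\beta y)+L(1/\beta)\le\beta y+1+L(1/\beta). \tag{3.10}$$

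Taking $y=t/r$ and $\beta=\varepsilon/K$ proves (2.1). Inequality (2.2) follows from the last inequalities of Theorems 2.3 and 2.2. □

PROOF OF THEOREM 2.4. We use a tree code with $J$ levels. Each level adds the same amount to the gap between the two sides of (1.1), but only one level at a time contributes much to the Rademacher average. Put

$$n:=8^J,\qquad B:=n^2,\qquad k_l:=2^l4^{J-1},\qquad d_l:=B/k_l\quad(1\le l\le J),\qquad T:=n\sum_ld_l.$$

The $d_l$ are integers, $k_l\le n/4$, and $2^{J+1}B\le T\le2^{J+2}B$. Let $X_i$ be uniform on $\{i\}\times\prod_l\{0,1\}^{d_l}$, so that there are $2^T$ equally likely samples.

Take a rooted tree of depth $J$ in which each internal node has $2^B$ children. Give each node $w$ at depth $l\ge1$ a label $g_w\in(\{0,1\}^{d_l})^n$. We can arrange that

(3.11) *for each node at depth $l-1$ and each $z\in(\{0,1\}^{d_l})^n$, fewer than $3n$ of its children have labels agreeing with $z$ in $3k_l$ or more of the $n$ positions.*

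Indeed, choose the labels independently and uniformly. A given child has such agreement with probability at most $2^{n-3B}\le2^{-2B}$. There are at most $2^{JB}$ internal nodes, $2^{nB}$ words $z$, and $2^{3nB}$ sets of $3n$ children. So (3.11) fails with probability at most $2^{JB-2nB}<1$.

For a leaf $w$ with path $w_1,\dots,w_J=w$, define

$$f_w(i,z_1,\dots,z_J):=\sum_{l=1}^Jd_l\,1[z_j=g_{w_j}(i)\text{ for all }j\le l],\qquad F_w:=\sum_if_w(X_i).$$

Let $\mathscr F$ be the class of the $f_w$.

Fix a sample. Call a node *heavy* if, at each depth $l\ge1$ along its path, the label agrees with the $l$th components of the sample in at least $3k_l$ positions. The root is heavy. By (3.11) there are at most $(3n)^{J+1}$ heavy nodes.

Split the sum defining $f_w$ after the last heavy node on the path to $w$. On the sample, the first part depends only on that node, and has entries at most $2d_1$. If the second part starts at depth $l$, it has fewer than $3k_l$ nonzero entries, each at most $2d_l$. Its $\ell^1$ norm is therefore at most $6B$. The usual bound for a finite maximum of Rademacher sums gives

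$$E_\theta\max_w\Big|\sum_i\theta_if_w(X_i)\Big|\le6B+2d_1\big(2n\log(2(3n)^{J+1})\big)^{1/2}\le6B+KJ2^{-J/2}B.$$

For large $J$ this is at most $7B$, so $\rho\le r:=14B$.

Each of the $J+1$ possible values $y$ of $f_w(X_i)$ has probability at most $2^{-y}$. Hence $E2^{F_w}\le(J+1)^n\le2^B$, and the common mean $\mu$ of the $F_w$ is at most $B$. Put

$$t:=T-(J-3)B-\mu,\qquad u:=2^{-T+(J-2)B}.$$

Since $t\ge\mu$, only upper deviations contribute to $\pi(t)$, and Markov's inequality gives $\pi(t)\le u\le1/2$. Both $L(t/r)$ and $LL(1/u)$ are of order $J$.

On the other hand, (3.11) shows that the children of any internal node carry at least $2^B/(3n)$ different labels. So there are at least $(2^B/(3n))^J\ge2^{(J-1)B}$ different label sequences along paths. Each of them is a sample on which some $F_w$ equals $T$. Therefore

$$\mathbb P[Z\ge t+(J-3)B]\ge2^{-T+(J-1)B}>u.\qquad\square$$

PROOF OF THEOREM 2.5. We may assume that $\mathscr F$ is finite and $0<b:=\bar R_n<\infty$. For $1\le k\le n$, repeat each of $k$ given points $m=\lfloor n/k\rfloor$ times. Jensen's inequality and (3.1) give

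$$\bar R_n\ge E|\theta_1+\dots+\theta_m|\,\bar R_k\ge(m/2)^{1/2}\bar R_k.$$

Thus $\bar R_k\le2(k/n)^{1/2}b$.

Let $V_i(f):=f(X_i)$, and continue the random halving indefinitely; the chain a.s. reaches the empty set. Given $V$, we have $E\|W_j\|\le2^{1-j/2}b$. Put $r_j:=30\cdot2^{-j/4}b$. By Markov's inequality, with conditional probability at least $1/2$ we have $\|W_j\|\le r_j$ for all $j$.

Take $u>0$ with $\pi(t)\le u\le1/2$, and let $x:=\log(100/u)$. For each chain, apply Lemma 3.2 up to an index at which the chain is empty, with $h=x+1$. Lemma 3.3 with $J=1$ gives $\|E_QS\|\le t+Kb$ for the resulting law. Since $\sum r_j\le Kb$, averaging over chains yields

$$\mathbb P[Z>t+Kb]\le2e^{-x-1}\le u.$$

Take $u=\pi(t)$, or let $u\to0$ if $\pi(t)=0$.

For a VC graph class, the $L^2$ covering numbers at radius $\delta\le1$ are at most $(8\delta^{-2})^{2v}$ under every law (Alexander, 1984, Lemma 2.7). Dudley's entropy bound then gives $\bar R_n\le K(vn)^{1/2}$. □

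PROOF OF COROLLARY 2.6. Here $\|U_i\|\le1$ and $E\rho\le2EZ$. Conditional Rademacher averages of vectors of norm at most one are self-bounding, so

$$\mathbb P[\rho\ge r]\le(eE\rho/r)^r\qquad\text{for }r\ge E\rho$$

(Boucheron, Lugosi and Massart, 2013, Section 3.3 and Theorem 6.12). Take $r:=K(EZ+x/L(x/EZ))$ with $K$ large. Then $\log(r/(2eEZ))\ge\frac12L(x/EZ)$, and so $\mathbb P[\rho>r]\le e^{-8x}\le e^{-x}/100$. Now use (2.4) and (3.10). □

PROOF OF THEOREM 2.7. If $m=m(k)<\infty$, draw one of the first $m$ entries of each row uniformly at random. The resulting sample has the original law. On $[H_m\ge k]$, it puts $k$ points in one member of $\mathscr C$ with conditional probability at least $m^{-k}$. This proves the second inequality.

For the first, we may assume that $m(k)\ge2$ and that $A:=[H\ge(4K_0+2)k]$ has positive probability. Let $m$ be an integer with $2\le m\le m(k)$, and take $\tau$ from Lemma 3.1. With probability at least $1/4$, we have $H_{m-1}<k$ and no member of $\mathscr C$ contains $k$ entries of column $0$. On that event at least $4K_0k$ rows must have $\tau(i)\ge m$. Hence

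$$K_0k\log m\le K_0\log(1/\mathbb P(A)).$$

Take $m=m(k)$, or let $m\to\infty$ if $m(k)=\infty$. □

PROOF OF COROLLARY 2.8. Write $N:=\lceil A^p\rceil$ and $z:=(EZ^p)^{1/p}$, and let $\sigma$ be the first of the three terms. Clearly $\sigma\le z$. The second term is at most $(E\rho^p)^{1/p}\le2z$. If $0<s<R(N)$, then $N(s)\le N$, and (2.2) gives $s\le32(128N)^{1/p}z\le KAz$. This proves the lower bound for $z$.

For the upper bound we may assume that the three terms are finite. Let $t:=48\sigma$ and $s>R(N)$. Then $\pi(t)\le3^{-p}/16$ and $N(s)>A^p$. If $A$ is a large enough numerical constant, (2.1) gives $\mathbb P[Z>2t+Ks]\le3^{-p}/16$. So (3.2) applies to the $U_i$ with $t_0=2(2t+Ks)$. Since $S$ is centered, $EZ^p\le E\|\sum U_i\|^p$. Let $s$ decrease to $R(N)$. □

PROOF OF COROLLARY 2.9. Let $S_n$ be the $n$th partial sum and $D_k:=\|S_{2^{k+1}}-S_{2^k}\|$. Let $\gamma_1$ be the infimum of those $\lambda>0$ for which $\sum_k\mathbb P[D_k>\lambda a_{2^k}]<\infty$. By (2.3), $\gamma/K\le\gamma_1\le K\gamma$.

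The $D_k$ are independent, so $\limsup D_k/a_{2^k}=\gamma_1$ a.s. Since $D_k\le Z_{2^{k+1}}+Z_{2^k}$, the lower bound follows.

Now let $\lambda>\gamma_1$. Convergence in probability and Ottaviani's inequality give, for large $k$,

$$\mathbb P\Big[\max_{2^k<n\le2^{k+1}}\|S_n-S_{2^k}\|>2\lambda a_{2^k}\Big]\le2\,\mathbb P[D_k>\lambda a_{2^k}].$$

By Borel–Cantelli, only finitely many of the events on the left occur. Since $\sum_{j\le k}a_{2^j}\le Ca_{2^k}$, summing over blocks gives the upper bound. □
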